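# The Internal Model Principle for the Attacker: A Short Proof of Its Exact Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moghadam and Modares stated that an attack on the root nodes of a linear consensus network destabilizes it when the attack shares an eigenvalue with the agents and has a nonzero weighted sum, and otherwise only disrupts consensus. As printed, both halves of this statement have counterexamples. We prove its exact form under the original assumptions: identical marginally stable agents with imaginary eigenvalues, a digraph with a spanning tree, a gain that achieves consensus, and an attack generated by a linear autonomous system. The network stays bounded if and only if the injected signal is bounded and one explicit vector vanishes for each shared eigenvalue. The proof is a single differentiation, which turns each undamped mode of the network under a bounded attack into a motion of the attack-free network.

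## 1 Introduction

In a distributed multi-agent system (MAS), agents synchronize by feeding back the differences between their own states and those of their neighbors. Such feedback damps disagreement, but it cannot see a motion common to all agents. An attacker who drives this common motion at resonance therefore meets no resistance.

Moghadam and Modares [1, Theorem 2] formulated this as the *internal model principle for the attacker*. Let $E_A$ and $E_R$ be the spectra of the agent dynamics and of the attack generator. Let $\bar f=\sum_j p_jf_j$ be the sum of the attack signals, weighted by the left null vector of the graph Laplacian. Their theorem makes two assertions about attacks on root nodes.

- **(S1)** If $E_R\cap E_A\neq\emptyset$ and $\bar f\neq0$, the network is destabilized.
- **(S2)** If $E_R\cap E_A=\emptyset$ or $\bar f=0$, the states stay bounded but miss the desired consensus.

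The proof in [1] passes to transfer matrices, assumes a diagonalizable Laplacian, locates poles through a determinant identity, and counts their multiplicities. Mustafa and Modares [2, Theorem 3] follow the same route in discrete time. Mustafa, Moghadam and Modares [3, Theorem 2] use an M-matrix partition of the Laplacian and several steady-state results, and then make the same count. These are the proofs known to us, and none of them checks that the repeated pole survives cancellation. In related work, Barkai, Mirkin and Zelazo [4] show that diffusive coupling cannot internally stabilize agents with common unstable dynamics, directions included.

The cancellation can occur, so (S1) is false for multi-input agents. Assertion (S2) fails for growing attacks and for some vanishing ones. The printed wording therefore cannot be proved. In this paper we keep all of its generality and prove necessary and sufficient conditions, which yield every instance of (S1) and (S2) that is true. In particular, (S1) holds as printed for single-input agents, and (S2) holds whenever the injected signal is bounded and does not tend to zero.

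The proof uses no transform, determinant, partition of the graph or convolution estimate, and the Laplacian need not be diagonalizable. Its ingredients are classical. Removing a forcing term by differentiation is the annihilator method [5], and the resonance condition is of the type found in the Fredholm alternative [6]. That synchronized motions follow the agents' own dynamics underlies the internal model principle of [7], and a Laplace-domain criterion for the modes of such motions is given in [8]. Our contribution is to combine these ideas so that attack-free consensus does the work.

Section 2 fixes the setting, and Section 3 proves the principle. Section 4 discusses root and non-root attacks and gives the counterexamples. Section 5 works out an example, and Section 6 concludes.

## 2 Preliminaries

This section collects the notation and the textbook facts that we use.

### 2.1 Graph Theory

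Consider a digraph on $N\ge2$ nodes with weights $e_{ij}\ge0$, where $e_{ij}>0$ means that there is an edge from $j$ to $i$. Its Laplacian is $\mathcal L=\operatorname{diag}(d_i)-[e_{ij}]$ with $d_i=\sum_je_{ij}$, so $\mathcal L\mathbf 1=0$. The eigenvalues of $\mathcal L$, with multiplicity, are $\lambda_1=0,\lambda_2,\dots,\lambda_N$. A *root* is a node with a directed path to every other node.

**Assumption 1.** *The digraph contains a spanning tree, that is, it has a root.*

### 2.2 Consensus without Attack

The agents and their protocol are

$$\dot x_i=Ax_i+Bu_i,\qquad u_i=cK\sum_je_{ij}(x_j-x_i),\tag{1}$$

with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$ and $c>0$. The stacked state obeys $\dot x=Mx$, where

$$M=I_N\otimes A-c\mathcal L\otimes BK .$$

**Assumption 2.** *$A$ is marginally stable and its spectrum $E_A$ is imaginary.*

**Assumption 3.** *$A-c\lambda_kBK$ is Hurwitz for $k=2,\dots,N$.*

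These are the assumptions of [1], where the factor $c$ is omitted in the statement of the theorem but used in its proof.

By Assumption 2, $A$ is diagonalizable over $\mathbb C$ and $e^{\pm At}$ is bounded. Let $P_s$ be the projection onto $\ker(A-sI)$ along the other eigenspaces, with $P_s=0$ for $s\notin E_A$. Then $P_s(A-sI)=0$.

Since $A$ is not Hurwitz, Assumption 3 makes zero an algebraically simple eigenvalue of $\mathcal L$. Hence there is a unique $w=[p_1,\dots,p_N]^T$ with $w^T\mathcal L=0$ and $w^T\mathbf 1=1$. We write $\bar y=\sum_ip_iy_i$ for the weighted average of a stacked vector $y$. Averaging cancels the coupling:

$$\overline{My}=A\bar y.\tag{2}$$

The agents *agree* if $x_i-x_j\to0$ for all $i,j$. They reach the *desired consensus* if $x_i(t)-e^{At}\bar x(0)\to0$ for all $i$.

Agreement without attack is part of the hypothesis in [1]. For completeness, we derive it from Assumption 3 by the standard argument (cf. [9]).

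**Lemma 1.** *Along every real or complex solution of $\dot x=Mx$, the vector $\delta=(x_i-x_1)_{i\ge2}$ obeys $\dot\delta=H\delta$ for a fixed Hurwitz matrix $H$. In particular, the agents agree.*

**Proof.** The differences from the first entry are coordinates on $\mathbb C^N/\operatorname{span}\{\mathbf 1\}$. On this quotient $\mathcal L$ induces a matrix $\tilde{\mathcal L}$ with eigenvalues $\lambda_2,\dots,\lambda_N$, and $H=I_{N-1}\otimes A-c\tilde{\mathcal L}\otimes BK$. Triangularizing $\tilde{\mathcal L}$ makes $H$ block triangular, with diagonal blocks $A-c\lambda_kBK$. ∎

### 2.3 Exponential Polynomials

An *exponential polynomial* is a finite sum $h(t)=\sum_sh_s(t)e^{st}$, $t\ge0$, with distinct $s\in\mathbb C$ and vector polynomials $h_s$. We call $h_s$ the *envelope* of $h$ at $s$, and set $h_s=0$ for absent exponents.

- **(F1)** Envelopes are unique. Every solution of a linear constant-coefficient system whose input is an exponential polynomial is again an exponential polynomial.
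- **(F2)** $h\to0$ if and only if $h_s=0$ for $\operatorname{Re}s\ge0$. Also, $h$ is bounded if and only if $h_s=0$ for $\operatorname{Re}s>0$ and $h_s$ is constant for $\operatorname{Re}s=0$. Consequently, both properties pass from $h$ to $\dot h$.

To see the necessity in (F2), let $\sigma$ be the largest real part present and $k$ the highest degree at that real part. Up to $o(1)$, the function $t^{-k}e^{-\sigma t}h(t)$ is a nonzero trigonometric sum. Such a sum has positive mean square, so it does not tend to zero.

## 3 Distributed Consensus under Attack

This section describes the attack, proves the principle, and then determines exactly when consensus survives.

### 3.1 Attack Model

As in [1], the attacker adds a signal $f_i$ to $u_i$, where $\dot f_i=Rf_i$ and $R\in\mathbb R^{m\times m}$ is arbitrary. Intact agents have $f_i=0$. The network becomes

$$\dot x=Mx+g,\qquad g_i=Bf_i.\tag{3}$$

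We use only that the $f_i$ are real exponential polynomials with exponents in a finite set $E_R$, and we allow all such signals. This also covers a sinusoid on a single input.

The attack is called *bounded* if the injected signal $g$ is bounded, and *persistent* if $g\not\to0$. For a bounded attack, define the *resonance vectors*

$$a_s=P_sB\bar f_s(0)=P_sB\sum_jp_jf_{j,s}(0).\tag{4}$$

Thus $a_s$ is the part of the averaged attack amplitude at $s$ that enters the agents' own eigenspace at $s$. It can be nonzero only if $s\in E_R\cap E_A$ and $\bar f\ne0$, which are the two conditions in (S1).

### 3.2 The Internal Model Principle

We first identify the nondecaying modes of the attack-free network.

**Lemma 2.** *Let $\operatorname{Re}s\ge0$, and let a vector polynomial $z$ satisfy $\dot z=(M-sI)z$. Then $z_1=\dots=z_N=a$ for a constant vector $a$ with $Aa=sa$.*

**Proof.** The function $e^{st}z(t)$ solves $\dot x=Mx$, so its components agree. Since $|e^{st}|\ge1$, the polynomials $z_i-z_j$ tend to zero, and hence vanish. The coupling is then zero, so $e^{st}z_1(t)$ solves $\dot\xi=A\xi$ and is bounded. Thus the polynomial $z_1$ is a constant $a$, and $Aa=sa$. ∎

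**Theorem 1 (Internal model principle for the attacker, exact form).** *Consider (3) under Assumptions 1–3, with any attack as in Section 3.1 and any initial state.*

1. *If the attack is bounded, then every agent satisfies*
$$x_i(t)=t\sum_{s\in E_R\cap E_A}a_se^{st}+O(1).\tag{5}$$
*If moreover some $a_s\ne0$, then $\|x_i(t)\|\to\infty$ at a linear rate for every $i$.*
2. *If the attack is bounded and all $a_s$ vanish, then all states are bounded. The $a_s$ vanish in particular when $\bar f=0$ or $E_R\cap E_A=\emptyset$.*
3. *If the attack is unbounded, then $x$ is unbounded. If it is persistent, then the desired consensus is not reached.*

*Hence $x$ is bounded if and only if the attack is bounded and all $a_s$ vanish.*

**Proof.** By (F1), $x$ is an exponential polynomial whose envelopes satisfy

$$\dot x_s=(M-sI)x_s+g_s.\tag{6}$$

Let the attack be bounded. The terms of $x$ with $\operatorname{Re}s<0$ decay. For $\operatorname{Re}s>0$ we have $g_s=0$ and $s\notin E_A$, so Lemma 2 gives $x_s=0$.

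For $\operatorname{Re}s=0$ the envelope $g_s$ is constant, so **differentiating (6) removes the attack**. Lemma 2, applied to $z=\dot x_s$, shows that $\dot x_{i,s}=a$ for all $i$, with one constant vector $a=P_sa$. By (2), the average of (6) is

$$a=(A-sI)\bar x_s+B\bar f_s(0).$$

Multiplying by $P_s$ gives $a=a_s$. Therefore $x_{i,s}(t)=x_{i,s}(0)+ta_s$, and summing over $s$ proves (5).

Part 2 is immediate from (5). So is the rest of Part 1, because $P_sx_i(t)=ta_se^{st}+O(1)$.

For Part 3, put $y=x-\mathbf 1\otimes e^{At}\bar x(0)$. The subtracted term is a bounded solution of the attack-free system, so $g=\dot y-My$. By (F2), $g$ is bounded if $x$ is bounded, and $g\to0$ if $y\to0$. ∎

**Remark 1.** By (5), $a_s$ is the coefficient of the double pole at $s$ in the Laplace transform of $x_i$. The pole count in [1] takes this coefficient to be nonzero. The proof above computes it.

### 3.3 When Consensus Survives

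Theorem 1 proves (S2) for bounded persistent attacks. The next result settles vanishing attacks. It also covers the stronger reading of the "non-emergent behavior" of [1], in which the agents fail to agree on any trajectory.

**Theorem 2.** *In the setting of Theorem 1:*

1. *The agents agree if and only if $B(f_i-f_j)\to0$ for all $i,j$.*
2. *They reach the desired consensus if and only if the attack is not persistent and $\int_0^\infty e^{-A\tau}B\bar f(\tau)\,d\tau=0$.*

**Proof.** Under attack, the equation of Lemma 1 becomes $\dot\delta=H\delta+(g_i-g_1)_{i\ge2}$. If the input tends to zero, so does $\delta$, because $H$ is Hurwitz. If $\delta\to0$, then $\dot\delta\to0$ by (F2), so the input tends to zero. This proves Part 1.

For Part 2, Theorem 1 lets us assume $g\to0$. Then $g$ decays exponentially, the integral converges, and $x_i-\bar x\to0$ by Part 1. By (2), $\dot{\bar x}=A\bar x+B\bar f$, so

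$$\bar x(t)-e^{At}\bar x(0)=e^{At}\int_0^te^{-A\tau}B\bar f(\tau)\,d\tau .$$

Since $e^{\pm At}$ is bounded, this tends to zero exactly when the integral does. ∎

## 4 Discussion

We now interpret the results in terms of the nodes under attack, keeping Assumptions 1–3. The link is a known description of the weights [10], which was not needed above.

**Lemma 3.** *$p_i>0$ if $i$ is a root, and $p_i=0$ otherwise.*

**Proof.** No edge enters the set of roots from outside it. The rows of $\mathcal L$ indexed by roots are therefore supported on the root columns. They have zero sums, so they are linearly dependent. By uniqueness, $w$ is supported on the roots.

Next, $d_jp_j=\sum_ip_ie_{ij}$ gives $d_j|p_j|\le\sum_i|p_i|e_{ij}$. The two sides have the same sum over $j$, so equality holds for each $j$. Thus $(|p_i|)$ is a left null vector, and uniqueness gives $w\ge0$. Finally, $p_i>0$ and $e_{ij}>0$ imply $p_j>0$. Positivity therefore spreads backwards along paths and reaches every root. ∎

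### 4.1 Attacks on Root Nodes

**Corollary 1.** *For every $s\in E_A$, $\ker(P_sB)$ is a proper subspace of $\mathbb C^m$, and a bounded attack with $\bar f_s(0)$ outside it destabilizes every agent. If $m=1$, then:*

1. *A bounded attack destabilizes the network if and only if $\bar f$ contains an exponent in $E_A$. One compromised root suffices.*
2. *For $\dot f_i=Rf_i$, assertion (S1) holds as printed.*

**Proof.** If $P_sB=0$, then $P_s(A-c\lambda_2BK)=sP_s$. A Hurwitz matrix would then have the imaginary eigenvalue $s$, which is impossible. The first claim now follows from Theorem 1.

For $m=1$ the proper subspace is $\{0\}$. This gives Part 1, since an attack on a single root $r$ has $\bar f=p_rf_r$ with $p_r>0$. In Part 2, $R$ is a real scalar, so a shared eigenvalue forces $R=0$. The attack is then constant, and Part 1 applies. ∎

The following examples show that the corrections to (S1) and (S2) are unavoidable. Both use two agents with $e_{12}=e_{21}=c=1$ and $B=K=I$. Both nodes are roots, $p_1=p_2=\frac12$, and $\lambda_2=2$.

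**Example 1 ((S1) fails for $m=2$).** Let

$$A=J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad R=-J,\qquad f_1=e^{-Jt}v,\qquad f_2=0,$$

with any $v\ne0$. Assumptions 1–3 hold, $E_R=E_A$, and $\bar f\ne0$. Since $e^{-Jt}=I\cos t-J\sin t$, substitution verifies that

$$\bar x(t)=e^{Jt}\bar x(0)+\tfrac12v\sin t .$$

The difference obeys $\dot\delta=(J-2I)\delta-f_1$ and is also bounded. So every trajectory is bounded.

For $R=J$, in contrast, $\bar x(t)=e^{Jt}\big(\bar x(0)+\tfrac12tv\big)$ is unbounded. The two attacks have the same spectrum, so the spectra and the condition $\bar f\neq0$ cannot decide stability.

**Example 2 ((S2) needs both provisos).** Let $n=m=1$, $A=0$ and $f_1=-f_2=e^{Rt}$ with $R=\pm1$. Then $\bar f=0$ and $E_R\cap E_A=\emptyset$. The average is constant, and $\dot\delta=-2\delta-2e^{Rt}$. For $R=1$ the states are unbounded. For $R=-1$ the agents reach the desired consensus.

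### 4.2 Attacks on Non-Root Nodes

**Corollary 2.** *A bounded attack confined to non-root nodes leaves all states bounded. If it is also persistent, the agents do not agree.*

**Proof.** Lemma 3 gives $\bar f=0$, so Part 2 of Theorem 1 applies. For a root $r$ we have $B(f_i-f_r)=Bf_i$, so the second claim follows from Theorem 2. ∎

## 5 Worked Example

Formula (5) gives in closed form the growth seen in the simulations of [1]. There $A=J$ and $B=[1,\,0]^T$. Take any graph and gain satisfying Assumptions 1 and 3, and inject $\sin t$ at a single node $r$. With $\iota=\sqrt{-1}$,

$$P_\iota=\tfrac12(I-\iota J),\qquad \bar f_\iota=\frac{p_r}{2\iota},\qquad a_\iota=-\frac{p_r}{4}\begin{bmatrix}\iota\\1\end{bmatrix},$$

and $a_{-\iota}$ is the complex conjugate of $a_\iota$. Hence every agent satisfies

$$x_i(t)=\frac{p_r\,t}{2}\begin{bmatrix}\sin t\\-\cos t\end{bmatrix}+O(1).$$

The network diverges exactly when $r$ is a root, and the rate does not depend on $c$ or $K$. If $-\sin t$ is also injected at a node $q$, then $p_r$ is replaced by $p_r-p_q$, so the states are bounded exactly when the two weights are equal. The signal $\sin10t$ at a single node leaves the states bounded but prevents agreement.

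## 6 Conclusion

For identical marginally stable agents with imaginary eigenvalues that reach consensus without attack, the internal model principle for the attacker follows from that consensus property by one differentiation. Under a bounded exponential-polynomial attack, each undamped envelope drifts at the same constant rate in every agent, and averaging identifies this rate as $P_sB\bar f_s(0)$. Such an attack destabilizes the network exactly when one of these vectors is nonzero.
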